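# The Exact Value of Multi-Agent Screening for Portfolio Investment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several agents screen a universe of stocks, and an investor must turn their overlapping lists into one portfolio using $n$ periods of returns. We find the largest out-of-sample Sharpe ratio that can be guaranteed when each list is known only to reach a given population Sharpe ratio. Returns are normal, with unknown mean and unrestricted unknown covariance. The lists may have length proportional to $n$, and the universe may have any size. The squared minimax Sharpe ratio is asymptotically the integral of the squared slope of an explicit concave majorant. It is attained by a new *square-root consensus* portfolio, which needs no knowledge of the agents' skill and estimates its own out-of-sample mean and variance. With $m$ agents, voting followed by Markowitz weights can lose a factor arbitrarily close to $m$ in squared Sharpe ratio. Even the best linear combination of the agents' Markowitz portfolios can fall short.

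> *"The process of selecting a portfolio may be divided into two stages."*
>
> — Harry Markowitz, "Portfolio Selection," 1952.

## 1 Introduction

Screening reduces the number of weights an investor has to estimate, at the cost of lost investment opportunities. With several screeners, the investor must also decide what to do when they disagree.

Caner, Capponi, Sun and Tan (2026) let two language-model agents screen the S&P 500. They pass the intersection of the lists to an optimizer, or the union if the intersection is empty. In their medium-term sample, the best Sharpe ratio of this system is 1.09. It drops to 0.11 when human analysts join and the three screeners vote by majority. Their theorem shows that the estimated Sharpe ratio is consistent if the screen is nearly correct and the precision matrix is consistently estimated. This leaves open how much a team of imperfect screeners is worth out of sample, and how their lists should be combined.

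We answer both questions in the normal model. A list of $cn$ stocks with squared population Sharpe ratio $a$ has in-sample squared Sharpe ratio close to $\tau=(a+c)/(1-c)$. Mark the point $(\tau,a)$ for every list, and let $F$ be the least nondecreasing concave majorant of these points and the origin. We prove that the best squared Sharpe ratio that any procedure can guarantee is asymptotically

$$V=\int_0^\infty F'(u)^2\,du .$$

The formula holds for any number of lists and any pattern of overlap.

For a hypothetical example, take 180 months of data. Suppose the intersection has 20 stocks, one agent's list has 60, and the union has 120, with annual population Sharpe ratios 1.0, 1.5 and 2.0. The limiting formulas give out-of-sample Sharpe ratios of 0.62, 0.73 and 0.67 for Markowitz weights on the three lists. Together the lists guarantee 0.85, and no procedure can guarantee more from this information.

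The main difficulty is that lists need not be nested. The risk of a pooled portfolio then depends on how the signals and estimation errors of different lists are correlated, and the investor has no guarantee on these correlations. Our rule removes them from the risk bound by taking the matrix square root of an average of projections. For the converse, we build markets in which all lists behave as if they were nested and the data hide the hedge ratios.

Section 2 sets out the framework and earlier work. Section 3 gives the rule and the main results. Section 4 compares consensus rules, and Section 5 concludes. The formal theorems and their proofs are in Appendix A.

## 2 Multi-Agent Screening Framework

### 2.1 Returns and Screens

The universe is $\mathcal U=\{1,\dots,p\}$. Excess returns $x_1,\dots,x_n$ are independent $N(\mu,\Sigma)$ vectors and form the rows of $X$. A *rule* is any measurable, possibly randomized, map from $X$ to weights $\hat w\in\mathbb R^p$. Its out-of-sample Sharpe ratio is

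$$SR(\hat w)=\frac{\hat w'\mu}{\sqrt{\hat w'\Sigma\hat w}},\qquad SR(0)=0 .$$

A *screen* is a nonempty set $A\subseteq\mathcal U$. Its relative size and squared population Sharpe ratio are

$$c_A=|A|/n,\qquad \theta^2(A)=\mu_A'\Sigma_A^{-1}\mu_A ,$$

where $\Sigma_A$ is the covariance matrix of the stocks in $A$. Both are zero for the empty set. A family $\mathcal A$ of screens may contain the agents' own lists, their intersections and unions, majority lists, or the leading segments of several rankings.

### 2.2 Screening and Model Averaging: Related Work

For one list with $c<1$, the squared out-of-sample Sharpe ratio of the sample Markowitz portfolio is known to approach

$$v(c,a)=\frac{a^2(1-c)}{a+c}.\tag{2.1}$$

See Ao, Li and Zheng (2019), and Kan, Wang and Zheng (2024) for finite-sample distributions. Lassance, Vanderveken and Vrins (2025) choose a single portfolio size to maximize expected utility. Uematsu and Tanaka (2026) analyze least squares after Lasso screening under sparsity. Da, Nagel and Xiu (2024) bound the Sharpe ratio available to an investor who must learn alphas in a factor model. These papers do not determine the value of several overlapping screens.

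Markowitz weights are proportional to regression coefficients (Britten-Jones, 1999), so model averaging is also relevant. Chen, Klusowski and Tan (2023) connect the stacking of nested regressions to isotonic regression. Ando and Komaki (2023) compute the risk of linear averages of submodels for isotropic designs in proportional dimension. Bellec et al. (2025) estimate the risk of finite ensembles, and Cui and Yang (2026) study the gains from non-nested averaging under fixed design. These results concern linear combinations of fitted models. Our benchmark is the class of all rules, and linear combinations do not always reach it.

Exact minimax constants go back to Pinsker (1980), whose filter uses the square root of the operator defining an ellipsoid. For random designs, Dicker (2016) treats a sphere of coefficients with isotropic covariates, and Mourtada (2022) treats unrestricted coefficients. The triangular structure of our hard markets is inspired by James and Stein (1961) and Giri, Kiefer and Stein (1963). To our knowledge, the minimax value for a general family of screens and the rule that attains it are new.

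### 2.3 The Value of a Family of Screens

We describe skill by *floors* $a_A\ge0$, meaning that $\theta^2(A)\ge a_A$. No screen has to be close to an optimal set of stocks.

**Definition: Value of Screening.** For $A\in\mathcal A$ with $c_A<1$, put $\tau_A=(a_A+c_A)/(1-c_A)$. Let $F$ be the least nondecreasing concave function on $[0,\infty)$ with $F(0)=0$ and $F(\tau_A)\ge a_A$ for all such $A$. The value of the family is

$$V(\mathcal A,a)=\int_0^\infty F'(u)^2\,du .\tag{2.2}$$

If the vertices of $F$ are $(\tau_0,a_0)=(0,0),\dots,(\tau_J,a_J)$, then

$$V=\sum_{j=1}^J\frac{(a_j-a_{j-1})^2}{\tau_j-\tau_{j-1}} .$$

### 2.4 Economic Mechanism Behind the Formula

Consider first nested lists. Moving to the next list adds $\Delta\tau$ to the in-sample squared Sharpe ratio, of which only $\Delta a$ is real. The investor should trust this increment in the proportion $\Delta a/\Delta\tau$, and then earns that proportion of $\Delta a$. Summing over the increments gives $V$. Markowitz weights on a single list instead apply one level of trust to every stock on it.

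Our results show that nesting is the least favorable relation among agents. Whatever their overlap and correlation, the investor can earn at least the nested value.

## 3 Consensus and Weights

### 3.1 Square-Root Consensus

Let $1_n$ be the vector of ones and $X_A$ the columns of $X$ in $A$. For $|A|<n$, let $Q_A$ project onto the orthogonal complement of these columns. Let $X_A^\dagger$ be $(X_A'X_A)^{-1}X_A'$, padded with zero rows to size $p\times n$. Put $Q_\emptyset=I$ and $X_\emptyset^\dagger=0$. The sample Markowitz portfolio on $A$ is a positive multiple of $X_A^\dagger1_n$.

For a probability vector $\lambda$ on such sets, define

$$H=\sum_A\lambda_AQ_A,\qquad b=\frac{\operatorname{tr}H^{1/2}}n,\qquad g=\frac{1_n'H^{1/2}1_n}n,\qquad h=\frac{1_n'H1_n}n .$$

Let $H$ have eigenvalues $h_i$ and orthonormal eigenvectors $u_i$. The *square-root consensus* portfolio is

$$w_\lambda=\frac1b\sum_A\lambda_AX_A^\dagger M_A1_n,\qquad M_A=\frac1n\sum_{i:\,h_i>0}(u_i'Q_Au_i)\big(H^{1/2}+\sqrt{h_i}\,I\big)^{-1}.\tag{3.1}$$

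Each screen still runs a regression on its own stocks, but its target $M_A1_n$ depends on all the screens. If $\lambda$ is concentrated on one screen $A$, then $w_\lambda=X_A^\dagger1_n$.

### 3.2 Algorithm

1. Fix $\bar c<1$. Collect the screens with at most $\bar cn$ stocks, and add the empty set.
2. Choose $\hat\lambda$ to maximize $b^2/h$. Let $\hat V$ be the maximum minus one.
3. Hold $\hat w=w_{\hat\lambda}$.

Step 2 is a concave program. It is solved by maximizing $2b-h$ over all $\lambda\ge0$ and normalizing the solution.

### 3.3 Out-of-Sample Sharpe Ratio Analysis

Assume that $\theta^2(\mathcal U)\le K$ for a constant $K$. Theorem A.1 shows that, uniformly over all $\lambda$ on a library of $e^{o(n)}$ screens of size at most $\bar cn$,

$$w_\lambda'\mu=1-\frac gb+o_p(1),\qquad w_\lambda'\Sigma w_\lambda=\frac{h-g^2}{b^2}+o_p(1).\tag{3.2}$$

The right sides are observable. The theorem then shows that the algorithm earns at least the value of its screens, for every valid choice of floors at once:

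$$\max\{SR(\hat w),0\}^2\ \ge\ \hat V-o_p(1)\ \ge\ V(\mathcal A,a)-o_p(1).\tag{3.3}$$

Theorem A.2 shows that this guarantee is the best possible. Let $\mathcal A$ be any family of screens with floors $a_A\le\bar a<K$, and define

$$\mathcal P=\{(\mu,\Sigma):\ \Sigma\succ0,\ \ \theta^2(\mathcal U)\le K,\ \ \theta^2(A)\ge a_A\text{ for all }A\in\mathcal A\}.$$

Then, uniformly in $p$, $\mathcal A$ and the floors,

$$\boxed{\ \sup_{\hat w}\ \inf_{(\mu,\Sigma)\in\mathcal P}E\,SR(\hat w)=\sqrt{V(\mathcal A,a)}+o(1).\ }\tag{3.4}$$

The supremum includes rules that know the floors, trade unscreened stocks, or use any precision matrix estimator. When $p$ and all list sizes are of order $n$, markets with bounded condition number already hold every rule below $\sqrt V+\varepsilon$. The bound on the condition number depends on $\varepsilon$ but not on $n$.

## 4 Comparison with Other Consensus Rules

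### 4.1 Is One Consensus List Enough?

Write $v_A=v(c_A,a_A)=a_A^2/\tau_A$ for screens with $c_A<1$. Then

$$\max_Av_A\le V\le\sum_Av_A .$$

The left inequality follows from $a_A^2\le F(\tau_A)^2\le\tau_A\int_0^{\tau_A}F'^2$. It is an equality exactly when $F$ has at most one kink. For the right inequality, concavity bounds the $j$th term of $V$ by $a_j^2/\tau_j$.

With $m$ agents, the ratio $V/\max_A v_A$ can approach $m$. Take $0<\varrho<1$ and

$$\tau_j=\varrho^{2m-2j},\qquad a_j=\varrho^m\sqrt{\tau_j},\qquad c_j=\frac{\tau_j-a_j}{1+\tau_j},\qquad j=1,\dots,m .$$

The $c_j$ increase. With $\Sigma=I$, choose nested lists of sizes $\lceil c_jn\rceil$ and means such that $\theta^2(A_j)=a_j$. Intersection, union and every other quorum rule return one of these lists. Markowitz weights then give a limiting squared Sharpe ratio of $\varrho^{2m}$, whereas

$$V\to\varrho^{2m}\Big(1+(m-1)\frac{1-\varrho}{1+\varrho}\Big).$$

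Letting $\varrho\downarrow0$ gives the factor $m$.

### 4.2 Can Linear Pooling Replace the Square Root?

It cannot in general. Take disjoint screens with $|A|=n/3$ and $|B|=2n/3$. All stocks have unit variance. One stock in $A$ has mean 1, one stock in $B$ has mean 4, and their correlation is $25/32$. All other means and correlations are zero. The two points $(\tau,a)$ are $(2,1)$ and $(50,16)$, so $V=83/16$.

By (2.1), the two Markowitz portfolios have positive limiting Sharpe ratios with $s_A^2=1/2$ and $s_B^2=128/25$. Scaled to unit variance, they put limiting weights $s_A$ and $s_B/4$ on the two special stocks. Their correlation therefore tends to $\varrho=(25/128)s_As_B=s_A/s_B$. The best linear combination of the two, even with coefficients chosen by an oracle, has limiting squared Sharpe ratio

$$s_B^2+\frac{(s_A-\varrho s_B)^2}{1-\varrho^2}=\frac{128}{25}<\frac{83}{16}.$$

The intersection is empty and the union has a singular sample covariance matrix, so neither supplies a further Markowitz portfolio. The gap is small, but it shows that linear pooling cannot attain (3.4).

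### 4.3 Can Another Agent Hurt?

Under voting, a new agent changes the list on which all weights are estimated. Under square-root consensus, it enlarges the feasible set in Step 2. Hence $\hat V$ cannot fall, and (3.3) remains valid however poor the new agent is.

## 5 Conclusion

The guaranteed value of a team of screeners depends only on the sizes and floors of their lists. It is given by (2.2) and attained by square-root consensus.

The results are asymptotic and assume independent normal returns, unrestricted short sales and no trading costs. An investor with correct structural knowledge of $\Sigma$, such as a sparse factor model, may do better than $V$. We have not tested the rule on market data.

# Appendix

## A Proofs

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Limits are taken as $n\to\infty$ along arbitrary sequences of dimensions, markets, screens and rules. They are therefore uniform in these objects.

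**Assumption A.1.** The rows of $X$ are independent $N(\mu,\Sigma)$, with $\Sigma\succ0$ and $\theta^2(\mathcal U)\le K$.

**Assumption A.2.** The library $\mathcal L$ is a nonrandom family of subsets of $\mathcal U$ containing $\emptyset$. Its members satisfy $|A|\le\bar cn$ for a constant $\bar c<1$, and $\log|\mathcal L|=o(n)$.

The first lemma collects standard facts.

**Lemma A.1.** *Let $Z=1_n\delta'+\Xi$, where $\Xi$ is an $n\times k$ standard normal matrix, $1\le k\le\bar cn$ and $|\delta|^2\le K$. Let $Q$ project onto the orthogonal complement of the columns of $Z$. There is $\kappa=\kappa(\bar c)>0$ such that, for each $\varepsilon>0$, outside an event of probability exponentially small in $n$,*

$$\kappa\sqrt n\le\sigma_{\min}(Z)\le\|Z\|\le(\sqrt K+3)\sqrt n,\qquad\Big|\frac{1_n'Q1_n}n-\frac{1-k/n}{1+|\delta|^2}\Big|\le\varepsilon .$$

**Proof of Lemma A.1.** The singular values of an $N\times k$ standard normal matrix, $N\ge k$, lie within $\sqrt k+t$ of $\sqrt N$, except with probability at most $2e^{-t^2/2}$ (Davidson and Szarek, 2001). Also, $Z'Z$ dominates the centered cross-product matrix, which is standard Wishart with $n-1$ degrees of freedom. This gives the first claim.

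Let $\bar z$ and $S$ be the sample mean and covariance, with divisor $n$. The Sherman–Morrison formula gives $1_n'Q1_n/n=1/(1+\bar z'S^{-1}\bar z)$. By the distribution of Hotelling's statistic, $\bar z'S^{-1}\bar z$ is distributed as a ratio $\chi^2_k(n|\delta|^2)/\chi^2_{n-k}$. Chi-square tail bounds give the second claim. **Q.E.D.**

The next lemma is deterministic and holds for every relative position of the projections.

**Lemma A.2.** *Suppose $|A|<n$ and $\operatorname{rank}Q_A=n-|A|$ for all $A\in\mathcal A$. For any floors, there is a probability vector $\lambda$ on $\mathcal A\cup\{\emptyset\}$ such that, with $a_\emptyset=0$,*

$$b^2\ge\big(1+V(\mathcal A,a)\big)\sum_A\lambda_A\frac{1-c_A}{1+a_A}.$$

**Proof of Lemma A.2.**

*Step 1.* Let $A_0=\emptyset,A_1,\dots,A_J$ give the vertices of $F$, so that $F$ is constant after $\tau_J$. Put

$$r_j=\frac1{1+\tau_j}=\frac{1-c_j}{1+a_j},\qquad \tau_{J+1}=\infty,\quad r_{J+1}=0,\quad c_{J+1}=1 .$$

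The function

$$N(u)=1+F(u)-(1+u)F'(u)\tag{A.1}$$

takes a constant value $N_j$ on $(\tau_j,\tau_{j+1})$. Since $F'(0+)<1$ and $F$ is concave, $0<N_0\le\dots\le N_J$.

The ratio $(1+F(u))/(1+u)$ equals $1-c_j$ at $\tau_j$ and has derivative $-N(u)/(1+u)^2$. Hence

$$c_{j+1}-c_j=N_j(r_j-r_{j+1})>0.\tag{A.2}$$

Moreover, $N^2/(1+u)^2=F'^2-\big((1+F)^2/(1+u)\big)'$. Integrating over $[0,\infty)$ gives

$$\sum_{j=0}^JN_j(c_{j+1}-c_j)=\sum_{j=0}^JN_j^2(r_j-r_{j+1})=1+V.\tag{A.3}$$

*Step 2.* The claim is homogeneous in $\lambda$, so we need not normalize. With $N_{-1}=0$, give $A_j$ the weight $\lambda_j=N_j^2-N_{j-1}^2$, and put $\Delta_j=N_j-N_{j-1}$. Summation by parts and (A.3) give $\sum_j\lambda_jr_j=1+V$.

For any $q_0,\dots,q_J\in[0,1]$,

$$\Big(\sum_j\Delta_jq_j\Big)^2=\sum_j\Delta_jq_j\Big(\Delta_jq_j+2\sum_{l<j}\Delta_lq_l\Big)\le\sum_j\Delta_jq_j(\Delta_j+2N_{j-1})=\sum_j\lambda_jq_j .$$

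Apply this with $q_j=u_i'Q_{A_j}u_i$, for which the right side is $h_i$. Take square roots and average over $i$:

$$b\ge\sum_j\Delta_j(1-c_j)=\sum_jN_j(c_{j+1}-c_j)=1+V .$$

Thus $b^2\ge(1+V)\sum_j\lambda_jr_j$. **Q.E.D.**

To analyze (3.1), define for $s>0$

$$R_s=(H+sI)^{-1},\qquad y_s=HR_s1_n,\qquad d_{A,s}=\operatorname{tr}(Q_AR_s)/n,$$

$$\psi_{A,s}(x)=1-s\,x'X_A^\dagger R_s1_n,\qquad\rho_s=\sum_A\lambda_Ad_{A,s}\psi_{A,s}.$$

To treat means along with second moments, add an index $*$ with $\rho_*\equiv1$ and $y_*=1_n$. Inner products and $L^q$ norms of functions of $x$ refer to $x\sim N(\mu,\Sigma)$, with $X$ held fixed.

Let $\Omega$ be the event that $Z_A=X_A\Sigma_A^{-1/2}$ satisfies $\sigma_{\min}(Z_A)\ge\kappa\sqrt n$ for all nonempty $A\in\mathcal L$. By Lemma A.1 and a union bound, $P(\Omega^c)$ is exponentially small.

**Lemma A.3.** *Under Assumptions A.1–A.2, fix $s>0$, and let $s'>0$ or $s'=*$. Then*

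$$D_\lambda:=\langle\rho_s,\rho_{s'}\rangle-y_s'y_{s'}/n$$

*satisfies $\sup_\lambda|D_\lambda|=o_p(1)$, where $\lambda$ ranges over the probability vectors on $\mathcal L$.*

**Proof of Lemma A.3.** Constants may depend on $s,s',K$ and $\bar c$.

*Step 1: concentration.* For $y\in\mathbb R^n$ we have $x'X_A^\dagger y=z_A'Z_A^\dagger y$. Here $z_A=\Sigma_A^{-1/2}x_A$ has identity covariance and a mean of norm at most $\sqrt K$. On $\Omega$, therefore,

$$\|x'X_A^\dagger y\|_{L^4}\le C|y|/\sqrt n.\tag{A.4}$$

We have $\|sR_s\|\le1$, $d_{A,s}\ge0$ and $\sum_A\lambda_Ad_{A,s}=\operatorname{tr}(HR_s)/n\le1/(1+s)$. So on $\Omega$, with $C$ independent of $s$,

$$\|\psi_{A,s}\|_{L^4}\le C,\qquad\|\rho_s\|_{L^2}\le\frac C{1+s},\qquad\frac{|y_s|}{\sqrt n}\le\frac1{1+s}.\tag{A.5}$$

Write $X=1_n\mu'+\Xi\Sigma^{1/2}$. Each $Z_A$ is a constant matrix plus $\Xi$ times a matrix with orthonormal columns. It is thus a 1-Lipschitz function of $\Xi$ in Frobenius norm.

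For matrices $Z_1,Z_2$ of full column rank,

$$\|Z_1^\dagger-Z_2^\dagger\|\le2\|Z_1^\dagger\|\|Z_2^\dagger\|\|Z_1-Z_2\|,$$

and their column projections differ by at most $(\|Z_1^\dagger\|+\|Z_2^\dagger\|)\|Z_1-Z_2\|$ (Wedin, 1973). Hence on $\Omega$ the matrices $Q_A$, $H$, $R_s$ and $\sqrt nZ_A^\dagger$ are bounded and $C/\sqrt n$-Lipschitz in spectral norm. The same then holds for $\psi_{A,s}$ and $\rho_s$ in $L^2$, and for the scalars $d_{A,s}$ and $D_\lambda$.

A real function $f$ with these two properties on $\Omega$ extends to the whole space with the same bounds. Gaussian concentration for the extension gives, for fixed $\varepsilon>0$ and large $n$,

$$P\big(\Omega\cap\{|f-E[f1_\Omega]|>\varepsilon\}\big)\le2e^{-n\varepsilon^2/C}.\tag{A.6}$$

*Step 2: adding an observation.* Fix $\lambda$. Add an independent row $x_0$ to $X$, and mark objects built from the $n+1$ rows with a tilde. Let $e_0$ be the new coordinate vector.

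The vector $\ell_A=(1,-x_0'X_A^\dagger)'$ is orthogonal to the columns of $\tilde X_A$ and to the range of $0\oplus Q_A$. Counting dimensions gives

$$\tilde Q_A-(0\oplus Q_A)=\frac{\ell_A\ell_A'}{|\ell_A|^2}=\tilde Q_Ae_0\,\ell_A'.\tag{A.7}$$

Let $R^0_s=((0\oplus H)+sI)^{-1}$. Then $sR_s^01_{n+1}=(1,sR_s1_n)$, whose inner product with $\ell_A$ is $\psi_{A,s}(x_0)$. Apply the identity $R^0_s-\tilde R_s=\tilde R_s(\tilde H-0\oplus H)R^0_s$ to $s1_{n+1}$. This gives

$$\tilde y_s=(0,y_s)+\sum_A\lambda_A\psi_{A,s}(x_0)\,\tilde R_s\tilde Q_Ae_0.\tag{A.8}$$

*Step 3: the expectation of $D_\lambda$.* Put $d^0_{A,s}=e_0'\tilde R_s\tilde Q_Ae_0$. It is bounded by $1/s$. Adding a row cannot reduce a smallest singular value, so (A.6) also applies to $d^0_{A,s}$.

By exchangeability, $Ed^0_{A,s}=E\operatorname{tr}(\tilde R_s\tilde Q_A)/(n+1)$. By (A.7), both $\tilde Q_A-0\oplus Q_A$ and $\tilde H-0\oplus H$ have trace norm one. Thus

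$$|\operatorname{tr}(\tilde R_s\tilde Q_A)-\operatorname{tr}(R_sQ_A)|\le s^{-1}+s^{-2}.$$

The bounded variables $d^0_{A,s}$ and $d_{A,s}$ therefore concentrate around means that differ by $O(1/n)$. Hence $E|d^0_{A,s}-d_{A,s}|^4\to0$, uniformly in $A$ and $\lambda$.

Take coordinate zero in (A.8). The Minkowski and Cauchy–Schwarz inequalities, with (A.5), give

$$E\big[1_\Omega(\tilde y_{s,0}-\rho_s(x_0))^2\big]\to0 .$$

Taking norms in (A.8) gives $E[1_\Omega|\tilde y_s-(0,y_s)|^2]\le C$. Both statements are trivial for the index $*$. The event $\Omega^c$ is negligible because $|\tilde y_s|^2\le n+1$. Using exchangeability again,

$$E[1_\Omega\langle\rho_s,\rho_{s'}\rangle]=E[\tilde y_{s,0}\tilde y_{s',0}]+o(1)=\frac{E[\tilde y_s'\tilde y_{s'}]}{n+1}+o(1)=\frac{E[1_\Omega\,y_s'y_{s'}]}n+o(1).$$

So $E[1_\Omega D_\lambda]\to0$ uniformly in $\lambda$. By (A.6), $P(\Omega\cap\{|D_\lambda|>\varepsilon\})$ is exponentially small, uniformly in $\lambda$.

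*Step 4: uniformity.* We use Maurey's sampling argument (Pisier, 1981). Fix the data in $\Omega$ and any $\lambda$. Let $\lambda^\circ$ be the empirical distribution of $q$ independent draws from $\lambda$, and mark its objects with a circle.

From $R_s^\circ-R_s=R_s^\circ(H-H^\circ)R_s$ and (A.4), the quantity $\|\rho_s^\circ-\rho_s\|_{L^2}+|y_s^\circ-y_s|/\sqrt n$ is at most a constant times

$$\frac{\|H^\circ-H\|_F}{\sqrt n}+\frac{|(H^\circ-H)R_s1_n|}{\sqrt n}+\Big\|\sum_A(\lambda_A^\circ-\lambda_A)d_{A,s}\psi_{A,s}\Big\|_{L^2}.$$

Each term is the norm of an average of $q$ independent, centered, bounded vectors in a Hilbert space. Its expectation over the draws is at most $C/\sqrt q$. The same holds for $s'$, so some realization satisfies $|D_{\lambda^\circ}-D_\lambda|\le C/\sqrt q$.

For fixed $q$ there are at most $|\mathcal L|^q=e^{o(n)}$ empirical distributions. Step 3 and a union bound give $\sup_\lambda|D_\lambda|\le C/\sqrt q+o_p(1)$. Let $q\to\infty$. **Q.E.D.**

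**Theorem A.1.** *Let Assumptions A.1–A.2 hold.*

*(i) The approximations (3.2) hold uniformly over probability vectors $\lambda$ on $\mathcal L$.*

*(ii) Let $\mathcal A\subseteq\mathcal L$ be a family of screens, which may depend on $X$ in any way. The algorithm of Section 3.2 applied to $\mathcal A$ satisfies (3.3), uniformly over all floors with $0\le a_A\le\theta^2(A)$.*

Remarks. 1. There is no condition on $p$ or on the eigenvalues of $\Sigma$.

2. The agents may have seen the estimation sample, as a pretrained model may have, provided they choose from $\mathcal L$. For example, take a fixed number of nonrandom stock characteristics. Boolean rules built from a fixed number of threshold comparisons generate a library with $\log|\mathcal L|=O(\log p)$.

**Proof of Theorem A.1.** Let $d\nu=ds/(\pi\sqrt s)$ on $(0,\infty)$. For $t\ge0$ and $t'>0$,

$$\int\frac t{t+s}\,d\nu=\sqrt t,\qquad\int\frac s{(t+s)(t'+s)}\,d\nu=\frac1{\sqrt t+\sqrt{t'}} .$$

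If $\lambda_A>0$ and $h_i=0$, then $Q_Au_i=0$. Hence $M_A=\int d_{A,s}\,sR_s\,d\nu$ whenever $\lambda_A>0$, and

$$\int\rho_s(x)\,d\nu=b\,(1-w_\lambda'x),\qquad\int y_s\,d\nu=H^{1/2}1_n .$$

By Lemma A.3 and (A.5), $E[1_\Omega\sup_\lambda|D_\lambda|]\to0$ for each $s,s'$. This expectation is bounded by $C/((1+s)(1+s'))$, or by $C/(1+s)$ when $s'=*$. These bounds are integrable against $\nu\otimes\nu$ and $\nu$ respectively. Dominated convergence gives, uniformly in $\lambda$,

$$b\,(1-w_\lambda'\mu)=g+o_p(1),\qquad b^2\|1-w_\lambda'x\|_{L^2}^2=h+o_p(1).\tag{A.9}$$

Since $b\ge\operatorname{tr}(H)/n\ge1-\bar c$, part (i) follows.

For any $w$, minimizing over its nonnegative multiples shows that

$$\|1-w'x\|_{L^2}^2\ge\frac1{1+\max\{SR(w),0\}^2}\ge\frac1{1+K}.$$

At $w=\hat w$ the left side is $1/(1+\hat V)+o_p(1)$, by (A.9). This proves the first inequality in (3.3).

By Lemma A.1 and a union bound, uniformly in $\lambda$ on $\mathcal A\cup\{\emptyset\}$ and in valid floors,

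$$h\le\sum_A\lambda_A\frac{1-c_A}{1+a_A}+o_p(1).$$

The sum is at least $(1-\bar c)/(1+K)$. Lemma A.2 now gives $\hat V\ge V-o_p(1)$. **Q.E.D.**

We turn to the converse. The next lemma converts $F$ into a profile $\Theta$. In the hard market, $\Theta(t)$ will be the squared Sharpe ratio of the first $tn$ factors. Fix $\bar a<K$ and put $K_1=(\bar a+K)/2$.

**Lemma A.4.** *Suppose all floors are at most $\bar a$, and let $0<\eta<1$ satisfy $(\bar a+\eta)/(1-\eta)<K_1$. There is a nondecreasing $\Theta:[0,\infty)\to(0,K_1]$, equal to $K_1$ on $[1-\eta,\infty)$, whose Lipschitz constant is bounded in terms of $\eta$ and $K$. It satisfies $\Theta(c_A)\ge a_A+\eta$ for all $A\in\mathcal A$, and*

$$\mathcal J:=\Theta(0)+\int_0^1\frac{(1-t)^2\,\Theta'(t)^2}{1+\Theta(t)+(1-t)\Theta'(t)}\,dt\ \le\ V+(2+3K)\eta .$$

**Proof of Lemma A.4.** Let $G(u)=F(u)+\eta(1+u)$, which is concave and strictly increasing. The equation $G(u)=u$ has a unique root $u_0\le(\bar a+\eta)/(1-\eta)<K_1$. Let $u_1>u_0$ solve $G(u_1)=K_1$, so that $1+u_1\le K_1/\eta$.

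Put $t(u)=(u-G(u))/(1+u)$. Then $t(u_0)=0$ and $t(u_1)\le1-\eta$. Also $t'(u)=N(u)/(1+u)^2>0$, with $N$ as in (A.1). For $u>u_0$, concavity of $F$ gives $N(u)\ge1-F(u_0)/u_0\ge\eta$.

Define $\Theta(t(u))=G(u)$ for $u\in[u_0,u_1]$, and $\Theta=K_1$ after $t(u_1)$. Its slope is at most $2(1+u_1)^2/\eta$.

If $c_A\ge1$, then $\Theta(c_A)=K_1\ge a_A+\eta$. Otherwise $F(\tau_A)\ge a_A$ implies $t(\tau_A)\le c_A$. Let $u$ be the point of $[u_0,u_1]$ nearest to $\tau_A$. Then $t(u)\le c_A$, so

$$\Theta(c_A)\ge G(u)\ge\min\{G(\tau_A),K_1\}\ge a_A+\eta .$$

Finally, $u=(\Theta+t)/(1-t)$ gives $du/dt=(1+\Theta+(1-t)\Theta')/(1-t)^2$. Hence $\mathcal J=u_0+\int_{u_0}^{u_1}G'^2$. Since $G'^2\ge2G'-1$, we have $\int_0^{u_0}G'^2\ge u_0-2\eta$. Therefore

$$\mathcal J\le2\eta+\int_0^{u_1}(F'+\eta)^2\le V+2\eta+2\eta\bar a+\eta K_1 .$$

**Q.E.D.**

**Lemma A.5.** *Suppose all floors are at most $\bar a<K$, and fix $\varepsilon>0$. There are priors on $(\mu,\Sigma)$ under which, with probability tending to one, the market lies in $\mathcal P$ and any given sequence of rules has $SR(\hat w)^2\le V+\varepsilon$.*

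*If $p\le\gamma n$ and $|A|\ge n/\gamma$ for all $A\in\mathcal A$, the priors can also be chosen so that the condition number of $\Sigma$ is at most $C(\varepsilon,\gamma,\bar a,K)$ with probability tending to one.*

**Proof of Lemma A.5.** Choose $\eta$ in Lemma A.4 so that $\mathcal J\le V+\varepsilon/2$. Let $\beta>0$ be a further small constant. Constants in $O(\beta)$ depend only on $\eta$ and $K$. "With high probability" means with probability tending to one.

*Step 1: the factors.* Let $k=\min\{p,\lceil(1-\eta)n\rceil\}$. Split $1,\dots,k$ into consecutive blocks. The first is $\{1\}$, and the others have length $\lceil\beta n\rceil$, except that the last may be shorter. There are $L\le2+1/\beta$ blocks. Let $j^-$ be the last index of the block preceding that of $j$, with $1^-=0$.

Set $\delta_1=\Theta(1/n)^{1/2}$. For $2\le j\le k$, draw independently

$$\delta_j\sim N(0,\varphi_j/n),\qquad\varphi_j=n\big[\Theta(j/n)-\Theta((j-1)/n)\big].$$

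The $\varphi_j$ are bounded, so Kolmogorov's inequality gives

$$\max_{1\le j\le k}\Big|\sum_{i\le j}\delta_i^2-\Theta(j/n)\Big|=o_p(1).\tag{A.10}$$

Let $\xi_1,\dots,\xi_p$ be independent $N(0,I_n)$ vectors. Let $Z$ have columns $z_j=\delta_j1_n+\xi_j$ for $j\le k$. With high probability $|\delta|^2<K$, so Lemma A.1 applies to $Z$ and its leading columns, conditionally on $\delta$.

Define the columns of the factor return matrix $Y$ by

$$Y_j=z_j+Y_{\le j^-}B_j\quad(j\le k),\qquad Y_j=\xi_j\quad(j>k).$$

For $j$ in block $l\ge2$, the vectors $B_j$ are independent $N(0,C_lI/n)$.

For $j\le k$ we have $Y_{\le j}=Z_{\le j}U_j$, with $U_j$ unit upper triangular. With high probability, the matrix of the $B_j$ in block $l$ has norm at most $3\sqrt{C_l}$. By induction over blocks, $\|U_j\|$ and $\|U_j^{-1}\|$ are then bounded in terms of the constants of the blocks up to that of $j$. Using Lemma A.1, we can therefore choose $C_2,\dots,C_L$ successively, independently of $n$, so that with high probability

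$$C_l\,\sigma_{\min}^2(Y_{\le j^-})/n\ge1/\beta\qquad\text{for all }l\ge2\text{ and }j\text{ in block }l.\tag{A.11}$$

Given $\delta$ and the $B_j$, the rows of $Y$ are independent normal vectors with a common law. With high probability, their mean is bounded and their covariance has eigenvalues bounded above and away from zero. For $j\le k$, the first $j$ factors have squared Sharpe ratio $\sum_{i\le j}\delta_i^2$.

*Step 2: the stocks.* For each screen $A$, let $j(A)$ be the largest block endpoint not exceeding $|A|-\lceil\beta n\rceil$. Put $j(A)=1$ if there is none. Either $j(A)\ge|A|-2\lceil\beta n\rceil$ or $j(A)\ge(1-\eta)n$. For small $\beta$ and large $n$, Lemma A.4 thus gives

$$\Theta(j(A)/n)\ge a_A+\eta/2.\tag{A.12}$$

Fix a $p\times p$ orthogonal matrix $\Phi$ with

$$\kappa_n:=\min_{A\in\mathcal A}\sigma_{\min}(\Phi_{A,\le j(A)})>0 .$$

Almost every orthogonal matrix qualifies. Let $\Lambda$ be diagonal, with entries $\varsigma^l$ on block $l$ and $\varsigma^{L+1}$ after index $k$. Here $\varsigma=\varsigma_0\kappa_n$ for a small constant $\varsigma_0$. The stock returns are

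$$X=Y\Lambda\Phi'.$$

Let $x=\Phi\Lambda f$ be one period's returns, where $f$ is the factor vector, and let $j=j(A)$. Multiplying $x_A$ by $\Lambda_{\le j}^{-1}(\Phi_{A,\le j})^\dagger$ gives $f_{\le j}+\Delta f_{>j}$, with $\|\Delta\|\le\varsigma/\kappa_n=\varsigma_0$. So the stocks in $A$ replicate the unit-variance tangency portfolio of the first $j$ factors up to an $L^2$ error of $C\varsigma_0$.

For small $\varsigma_0$, (A.10) and (A.12) show that all floors hold with high probability. Also $\theta^2(\mathcal U)=|\delta|^2\le K_1+o_p(1)$. Hence the market lies in $\mathcal P$ with high probability.

The condition number of $\Sigma$ is at most $C\varsigma^{-2L}$ with high probability. For the second claim of the lemma, it suffices to bound $\kappa_n$ below. Take $\beta<1/(4\gamma)$, so that $j(A)\ge2$ and $|A|-j(A)\ge\beta n$ for large $n$. Let $\Phi$ be the Gram–Schmidt orthogonalization of a $p\times p$ standard normal matrix $\Psi$. Then

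$$\sigma_{\min}(\Phi_{A,\le j})\ge\sigma_{\min}(\Psi_{A,\le j})/\|\Psi\| .$$

An $N\times j$ standard normal matrix with $N\ge j\ge2$ satisfies

$$P(\sigma_{\min}\le t)\le\Big(\frac{e\,t\sqrt N}{N-j+1}\Big)^{N-j+1}$$

(Halko, Martinsson and Tropp, 2011, Proposition A.3). At $t=\kappa_0\sqrt n$, the sum of these probabilities over all screens is at most $2^{\gamma n}(e\kappa_0\sqrt\gamma/\beta)^{\beta n}$. This tends to zero for a small constant $\kappa_0$. Since $\|\Psi\|\le3\sqrt{\gamma n}$ with high probability, some $\Phi$ has $\kappa_n\ge\kappa_0/(3\sqrt\gamma)$.

*Step 3: what the investor can see.* Observing $X$ is equivalent to observing $Y$. Write the Gram–Schmidt decomposition as $Z=(e_1,\dots,e_k)T$, with $T$ upper triangular and $T_{jj}>0$. Let $\zeta_{ij}$ be independent $N(0,1/\beta)$ variables. Let $\mathcal G$ be generated by

- $e_j$ and $T_{ij}$, for $j^-<i\le j\le k$;
- the noisy entries $T_{ij}+\zeta_{ij}$, for $i\le j^-$;
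- the columns $\xi_j$ with $j>k$, and independent auxiliary randomness.

We can couple the model so that $Y$ agrees with a $\mathcal G$-measurable matrix with high probability. The coordinates of $Y_j$ along $e_i$ are $T_{ij}$ for $j^-<i\le j$, and zero for $i>j$. Along $e_1,\dots,e_{j^-}$ they are

$$(T_{ij})_{i\le j^-}+W_jB_j,\qquad W_j=(e_1,\dots,e_{j^-})'Y_{\le j^-}.$$

When (A.11) holds for this block, $C_lW_jW_j'/n\succeq I/\beta$. We then generate $W_jB_j$ as $(\zeta_{ij})_{i\le j^-}$ plus a normal vector with covariance $C_lW_jW_j'/n-I/\beta$, built from the auxiliary randomness. Otherwise we draw $B_j$ directly. In both cases $B_j$ has its required law given $\delta$, $Z$ and the earlier coefficients. On the event (A.11), induction over blocks reconstructs $Y$ from $\mathcal G$.

Let $w$ be the exposure of the investor's portfolio to the first $k$ factors, and put $v=U_kw$. The remaining factors add only variance, so

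$$|SR(\hat w)|\le|\delta'v|/|v|.\tag{A.13}$$

If $v=0$ the Sharpe ratio is zero, and we may replace $w$ by any nonzero vector.

The vector $\alpha=Tv=(e_1,\dots,e_k)'Y_{\le k}w$ can be computed from $\mathcal G$ on the event (A.11). It therefore suffices to bound (A.13) for $v=T^{-1}\alpha$, where $\alpha$ is any $\mathcal G$-measurable vector with $|\alpha|=\sqrt n$. By Lemma A.1, both $|v|$ and $1/|v|$ are $O_p(1)$.

*Step 4: the posterior.* Given the earlier columns, $T_{ij}=(e_i'1_n)\delta_j+e_i'\xi_j$ for $i<j$. The vector $T_{jj}e_j$ is the projection of $\delta_j1_n+\xi_j$ off $e_1,\dots,e_{j-1}$. The joint law of these variables and $\delta_j$ depends on the past only through $e_1,\dots,e_{j-1}$, which are observed. Hence the pairs $(\delta_j,T_{\cdot j})$ are independent across $j$ given $\mathcal G$.

Put $\hat r_i=1-\sum_{l\le i}(e_l'1_n)^2/n$. The observations of column $j$ form a normal location experiment for $\delta_j$ with information $nr_j^*$, where

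$$r_j^*=\hat r_{j^-}+(1-\hat r_{j^-})\frac{\beta}{1+\beta}.$$

Normal updating gives three facts for $j\ge2$.

(a) Given $\mathcal G$, $\delta_j$ is normal with some mean $\hat\delta_j$ and variance at most $\varphi_j/n$.

(b) Given $\mathcal G$ and $\delta_j$, the $T_{ij}$ with $i\le j^-$ are independent normals with variance $1/(1+\beta)$.

(c) Given the observations of earlier columns, $\hat\delta_j$ is centered normal with variance $\varphi_j^2r_j^*/\big(n(1+\varphi_jr_j^*)\big)$.

Set $\hat\delta_1=\delta_1$.

*Step 5: the cost of imperfect hedging.* Reveal $\delta_i$ and row $i$ of $T$ in the order $i=k,k-1,\dots,1$. Let $\mathcal F_i$ be $\mathcal G$ together with everything revealed down to $i$, and let $\mathcal F_{k+1}=\mathcal G$. Back substitution gives

$$v_i=\Big(\alpha_i-\sum_{j>i}T_{ij}v_j\Big)\Big/T_{ii}.$$

By Step 4, given $\mathcal F_{i+1}$, the variable $v_i$ is normal and independent of $\delta_i$. Call its conditional mean $m_i$. Its conditional variance is

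$$s_i^2=\frac1{(1+\beta)T_{ii}^2}\sum_{j:\,j^-\ge i}v_j^2 .$$

Define $\mathcal G$-measurable weights by

$$\omega_j=1+\sum_{i\le j^-}\frac{\omega_i}{(1+\beta)T_{ii}^2},\qquad\text{so that}\qquad\sum_i\omega_is_i^2=\sum_j(\omega_j-1)v_j^2.\tag{A.14}$$

For $i\ge2$, $T_{ii}$ differs from a $\chi_{n-i+1}$ variable by at most $\sqrt n|\delta_i|$. The maximum of these errors is $O_p(\sqrt{\log n})$. Thus $T_{ii}^2=(n-i)(1+o_p(1))$ uniformly in $2\le i\le k$. Also $T_{11}^{-2}=O_p(1/n)$.

The weight $\omega_j$ is the product, over earlier blocks, of $1+\sum_{i\in\text{block}}T_{ii}^{-2}/(1+\beta)$. Taking logarithms gives, uniformly in $j$,

$$1/\omega_j=1-j/n+O(\beta)+o_p(1).\tag{A.15}$$

Now consider the two sequences

$$\delta_iv_i-\hat\delta_im_i,\qquad\omega_i(v_i^2-m_i^2-s_i^2).$$

Both have conditional mean zero given $\mathcal F_{i+1}$. Their conditional variances are at most $C(m_i^2+s_i^2)/n+\hat\delta_i^2s_i^2$ and $\omega_i^2(4m_i^2s_i^2+2s_i^4)$, respectively.

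We have $\max_is_i^2=O_p(1/n)$, $\max_i\omega_i=O_p(1)$ and $|\hat\delta|=O_p(1)$. The sum $\sum_i(v_i-m_i)^2$ has compensator $\sum_is_i^2=O_p(1)$. Stopping before the compensator exceeds a large constant shows that this sum is $O_p(1)$, so $|m|=O_p(1)$.

Both sums of conditional variances are therefore $O_p(1/n)$. Stop each martingale before this sum exceeds $n^{-1/2}$ and apply Chebyshev's inequality. With (A.14), this yields

$$\delta'v=\sum_i\hat\delta_im_i+o_p(1),\qquad|v|^2=\sum_i\omega_im_i^2+o_p(1).$$

By the Cauchy–Schwarz inequality,

$$\frac{(\delta'v)^2}{|v|^2}\le\sum_j\frac{\hat\delta_j^2}{\omega_j}+o_p(1).\tag{A.16}$$

*Step 6: evaluating the bound.* Let $r(t)=(1-t)/(1+\Theta(t))$. Lemma A.1 and (A.10) give $r_j^*=r(j/n)+O(\beta)+o_p(1)$, uniformly in $j\ge2$.

Use (A.15) to replace $1/\omega_j$ by $1-j/n$ in (A.16). By (c), each $\hat\delta_j^2$ may then be replaced by its conditional mean, because the resulting martingale error has variance $O(1/n)$. The right side of (A.16) becomes

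$$\Theta(0)+\frac1n\sum_{j=2}^k\Big(1-\frac jn\Big)\frac{\varphi_j^2\,r(j/n)}{1+\varphi_j\,r(j/n)}+O(\beta)+o_p(1).$$

The map $\varphi\mapsto\varphi^2r/(1+\varphi r)$ is convex, and $\varphi_j$ is the average of $\Theta'$ over $[(j-1)/n,j/n]$. By Jensen's inequality, the display is at most $\mathcal J+O(\beta)+o_p(1)$. Taking $\beta$ small completes the proof. **Q.E.D.**

**Theorem A.2.** *Fix $0<\bar a<K$. Let $\mathcal A$ be any nonrandom family of screens with floors in $[0,\bar a]$, and let $\mathcal P$ be as in Section 3.3.*

*(i) Uniformly in $p$, $\mathcal A$ and the floors,*

$$\sup_{\hat w}\ \inf_{(\mu,\Sigma)\in\mathcal P}E\,SR(\hat w)=\sqrt{V(\mathcal A,a)}+o(1).$$

*(ii) For every $\varepsilon>0$ and all large $n$, each rule has $P\big(SR(\hat w)>\sqrt V+\varepsilon\big)\le\varepsilon$ in some market of $\mathcal P$. If $p\le\gamma n$ and $|A|\ge n/\gamma$ for all screens, that market can be chosen with condition number at most $C(\varepsilon,\gamma,\bar a,K)$.*

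Remark. The number and sizes of the screens are unrestricted in (i). A screen with at least $n$ stocks contributes nothing to $V$, whatever its floor in $[0,\bar a]$.

**Proof of Theorem A.2.** Apply Lemma A.5 with $\varepsilon^2$ in place of $\varepsilon$, and condition the prior on the stated set of markets. The average probability of $SR(\hat w)>\sqrt V+\varepsilon$ tends to zero, so for large $n$ it is at most $\varepsilon$ in some market. This proves (ii). Since $|SR|\le\sqrt K$, it also proves the upper bound in (i).

For the lower bound, fix $\varepsilon>0$. If $V\le\varepsilon$, take $\hat w=0$. Otherwise choose $\bar c<1$ with $\bar a^2(1-\bar c)/\bar c\le\varepsilon/2$. By (A.2), the screens at the vertices of $F$ have strictly increasing sizes. Keep those with at most $\bar cn$ stocks. There are at most $n$ of them, so with the empty set they satisfy Assumption A.2.

If a vertex is discarded, the first discarded one has $\tau\ge\bar c/(1-\bar c)$. By concavity, the slope of $F$ after the last retained vertex is at most $\bar a(1-\bar c)/\bar c$. The discarded part of $\int F'^2$ is at most $\bar a$ times this slope, hence at most $\varepsilon/2$.

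By Theorem A.1(ii), square-root consensus on the retained screens has $SR(\hat w)\ge\sqrt{V-\varepsilon/2}-o_p(1)$, uniformly over $\mathcal P$. Take expectations, using $|SR|\le\sqrt K$, and let $\varepsilon\downarrow0$. **Q.E.D.**
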